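# Sharp Rates for Risk-Sensitive Offline Reinforcement Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider offline reinforcement learning (RL) under the entropic risk measure with parameter $\beta$, in linear Markov decision processes (MDPs) of dimension $d$ and horizon $H$. We give one polynomial-time algorithm with two guarantees. Let $m=\min\{d,\log|\mathcal A|\}$. Under single-policy concentrability $C^*$, and for small $\varepsilon$, it finds an $\varepsilon$-optimal policy from $\tilde O\big(m\,dHC^*\sinh^2(|\beta|(H-1)/2)/(\beta\varepsilon)^2\big)$ trajectories. A lower bound matches this up to $m$ and logarithmic factors. Under uniform feature coverage, the algorithm replaces the factor $\sqrt d$ in the variance-aware bound of Zhang et al. (2024) by $\sqrt m$. We also settle whether their risk factor $(e^{|\beta|H}-1)/|\beta|$ is needed under feature coverage. Its exponential rate is necessary for risk-averse agents and can be halved for risk-seeking agents.

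## 1 Introduction

Applications that call for risk-sensitive decisions are often those in which exploration is too costly, so a policy must be learned from logged data. A standard objective is the entropic risk $\beta^{-1}\log\mathbb E[e^{\beta R}]$ of the total reward $R$. It is risk-averse for $\beta<0$ and risk-seeking for $\beta>0$. Two risk factors will appear:
$$F_\beta=\frac{e^{|\beta|H}-1}{|\beta|},\qquad S_\beta=\frac{\sinh(|\beta|(H-1)/2)}{|\beta|}\le \tfrac12e^{-|\beta|H/2}F_\beta .$$

Zhang et al. (2024) gave the first guarantees for this problem in linear MDPs. Their suboptimality bounds multiply a sum of elliptical norms by $\tilde O(d)F_\beta$ in general. Under uniform feature coverage they reduce $d$ to $\sqrt d$ and obtain a variance-weighted refinement. They conjecture that $F_\beta$ is unavoidable and leave lower bounds open. This leads to the question:

> *How must the cost of risk-sensitive offline RL depend on the dimension and on the risk parameter?*

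**Contributions.** First, under single-policy concentrability we obtain the leading term $S_\beta\sqrt{m\,dHC^*/K}$ from $K$ trajectories, together with a lower bound of order $S_\beta\sqrt{dHC^*/K}$. In this setting the general theorem of Zhang et al. gives $F_\beta\sqrt{d^3H^2C^*/K}$, so we save a factor $d^2He^{|\beta|H}/m$ in sample size. To our knowledge the rate is new for linear MDPs even at $\beta=0$. Second, under uniform feature coverage we improve their sharpest theorem from $\sqrt d$ to $\sqrt m$ and remove its condition on standardized deviations. Third, we show that the answer to their conjecture depends on the sign of $\beta$.

### 1.1 Related Work

Pessimistic value iteration for risk-neutral linear MDPs is due to Jin et al. (2021). Yin et al. (2022) and Xiong et al. (2023) added variance weighting under uniform coverage. Zanette et al. (2021) obtained a $\sqrt d$ multiplier without that assumption and without variance information, which gives $\tilde O(dH^4C^*/\varepsilon^2)$ trajectories under concentrability. The optimal $H^3$ dependence is known for tabular MDPs (Xie et al., 2021; Li et al., 2024).

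For entropic risk, Fei et al. (2020) proved exponential lower bounds using rare transitions, and Fei et al. (2021) introduced the analysis through the exponential Bellman equation. Essakine and Vernade (2026) obtained a factor of the form $S_\beta$ for online tabular learning, using a law of total variance for $e^{\beta R}$ that we also use. Bahrami et al. (2026) obtained such a factor for offline discounted tabular MDPs with recursive risk. Their upper and lower bounds differ by the effective horizon and an inverse minimum occupancy. Wang et al. (2026) study offline optimized certainty equivalents in tabular and linear MDPs. They assume a Lipschitz utility, whose constant is $e^{|\beta|H}$ in the entropic case.

Our algorithm borrows several ideas. Xie et al. (2021) split the data across steps only for an advantage term, and Sidford et al. (2018) halve the error over successive rounds. Regression weights that combine variance and uncertainty come from Zhou and Gu (2022). Independent samples are the classical route to $\sqrt{\log|\mathcal A|}$ widths in linear bandits (Auer, 2002; Chu et al., 2011). The norm of the transition features serves as a reference measure on states in Golowich et al. (2023) and Mhammedi et al. (2023). What we add is a variance-adaptive pointwise confidence bound that needs no eigenvalue condition (Lemma 4.1), and its use for pessimism outside a set of states that no policy visits often.

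## 2 Preliminaries

**Linear MDP.** We consider an episodic MDP with a measurable state space, a finite action space with $|\mathcal A|\ge2$, horizon $H\ge2$ and a fixed initial state $s_1$. As in Zhang et al. (2024), the unknown deterministic rewards $r_h\in[0,1]$ and transition densities satisfy
$$r_h(s,a)=\theta_h^\top\phi(s,a),\qquad \mathbb P_h(s'|s,a)=\psi_h(s')^\top\phi(s,a).$$
The features are known, $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$ and $\int\|\psi_h(s)\|\,ds\le\sqrt d$. We write $\mathbb P_hg$ and $\mathrm{Var}_hg$ for the conditional mean and variance of $g(s_{h+1})$. Policies are Markov and may be randomized.

**Value Function and Utility.** Let $u(t)=(e^{\beta t}-1)/\beta$, which is increasing for every $\beta$. At $\beta=0$ all formulas are read as limits. Define
$$U_h^\pi(s)=\mathbb E_\pi\Big[u\Big(\sum_{t\ge h}r_t\Big)\Big|s_h=s\Big],\qquad V_h^\pi=u^{-1}(U_h^\pi).$$
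Then $V_h^\pi$ is the entropic value function. A star denotes optimality, and $\mathrm{SubOpt}(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$. We abbreviate $U^\pi=U_1^\pi(s_1)$ and $Z^*=e^{\beta V_1^*(s_1)}$.

Put $\rho_h=e^{\beta(r_1+\dots+r_h)}$, $\rho_0=1$, $B_h=u(H+1-h)$ and $B=u(H)$. The identity $u(x+y)=u(x)+e^{\beta x}u(y)$ gives
$$U_h^\pi(s)=\mathbb E_{a\sim\pi_h}\big[u(r_h)+e^{\beta r_h}\mathbb P_hU_{h+1}^\pi\big],\qquad u(r_h)+e^{\beta r_h}B_{h+1}\le B_h,\qquad \rho_hB_{h+1}\le B.\tag{1}$$

**Offline Data.** We observe $K\ge2$ independent trajectories of an unknown behavior policy $\mu$. Let $d_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$. We use two measures of coverage, neither of which controls the other:
$$C^\pi=\inf\{C:d_h^\pi\le C\,d_h^\mu\text{ for all }h\},\qquad \kappa=\min_h\lambda_{\min}\big(\mathbb E_{d_h^\mu}[\phi\phi^\top]\big).$$
We write $C^*=C^{\pi^*}$ for any optimal policy $\pi^*$. The algorithm knows neither quantity.

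**Notation.** The letter $c$ denotes a positive absolute constant that may change between occurrences. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(dHK/\delta)$. When $K$ is exponential in $|\beta|H$, these include powers of $|\beta|H$.

## 3 Suboptimality Analysis in the Utility Scale

Let $G=U^*-U^{\hat\pi}$. Then $\mathrm{SubOpt}(\hat\pi)=-\beta^{-1}\log(1-\beta G/Z^*)$, and $u'\ge1$ on $[0,H]$ when $\beta\ge0$. Hence
$$\mathrm{SubOpt}(\hat\pi)\le\begin{cases}G/Z^*&\text{if }\beta\le0,\\ G&\text{if }\beta\ge0,\\ 2G/Z^*&\text{if }\beta G/Z^*\le1/2.\end{cases}\tag{2}$$

To bound $G$, take any functions $q_h(s,a)\in[0,B_h]$. Let $f_h=\max_aq_h(\cdot,a)$ and $f_{H+1}=0$, and let $\hat\pi$ be greedy for $q$. The evaluation error is
$$\iota_h=u(r_h)+e^{\beta r_h}\mathbb P_hf_{h+1}-q_h\in[-B_h,B_h].$$

**Lemma 3.1.** *For every policy $\pi$, we have $U^\pi-f_1(s_1)\le\sum_h\mathbb E_\pi[\rho_{h-1}\iota_h]$, with equality for $\pi=\hat\pi$.*

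We keep the random weights $\rho_h$ because they make the variances telescope. For a sequence of functions $g=(g_h)$, define $T_\pi(g)=\sum_h\mathbb E_\pi[\rho_h^2\,\mathrm{Var}_hg_{h+1}]$. Its square root is a seminorm.

**Lemma 3.2.** *We have $T_\pi\big((U_h^\pi)_h\big)\le\mathrm{Var}_\pi[u(R)]$. If $f_1(s_1)\le U^\pi$, then also*
$$T_\pi\big((U_h^\pi-f_h)_h\big)\le4B\sum_h\mathbb E_\pi[\rho_{h-1}\iota_h^+].$$

## 4 Algorithm

Fix $\delta\in(0,1)$ and set
$$L=\lceil\log_2K\rceil,\quad n'=\Big\lfloor\frac K{4HL^2}\Big\rfloor,\quad n=Hn',\quad \gamma^2=2m+24\log\frac{4dHK}\delta,\quad \eta=\frac\delta{8dHK^2}.$$
If $n'=0$, return any policy. The upper bounds below are then trivial or their hypotheses fail. Otherwise $n\ge K/(8L^2)$.

### 4.1 Variance-Adaptive Lower Confidence Bounds

The subroutine below estimates $\mathbb P_hg$ from below. Each stage takes its variance estimates from the preceding stage, so its weights do not depend on its own noise.

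> **Algorithm 1: LCB.** Input: a step $h$, a target $g:\mathcal S\to[0,1]$, and $L$ batches of $n_0\in\{n,n'\}$ trajectories each.
>
> Set $\bar\sigma_0^2\equiv1$. For $j=1,\dots,L$:
> 1. Let $(x_i,s_i')$, with $x_i=(s_i,a_i)$, be the step-$h$ transitions of batch $j$. Write $\phi_i=\phi(x_i)$ and $\Sigma(v)=I/d+\sum_i\phi_i\phi_i^\top/v_i$.
> 2. Start from $v=(1,\dots,1)$. Repeat $L$ times, for all $i$ simultaneously: $v_i\leftarrow\min\{1,\ \bar\sigma_{j-1}^2(x_i)+\gamma\|\phi_i\|_{\Sigma(v)^{-1}}\}$.
> 3. Set $\Sigma_j=\Sigma(v)$ and $b_j=11\gamma\|\phi\|_{\Sigma_j^{-1}}$.
> 4. For $p=1,2$, let $g_{j,p}$ be $\phi^\top\Sigma_j^{-1}\sum_i\phi_i\,g(s_i')^p/v_i$ clipped to $[0,1]$.
> 5. Set $\bar\sigma_j^2=(g_{j,2}-g_{j,1}^2)^++3b_j+1/K$.
>
> Output the lower bound $\ell=(g_{L,1}-b_L)^+$ and the width $\Gamma=\min\{1,2b_L\}$.

For a positive function $\omega(s,a)$, let
$$M_\omega=I/d+n_0\mathbb E_{d_h^\mu}[\phi\phi^\top/\omega],\qquad z_\omega=\gamma\|\phi\|_{M_\omega^{-1}}.$$
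Call $\omega$ *admissible* if $\omega\ge\mathrm{Var}_hg+1/K+z_\omega+z_\omega^2$ everywhere.

**Lemma 4.1.** *Fix $g$ independently of the batches. Each of the following holds with probability at least $1-\eta$.*

*(a) For a fixed state $s$, we have $\ell\le\mathbb P_hg\le\ell+\Gamma$ at $(s,a)$ for all $a$.*

*(b) For a fixed admissible $\omega$, we have $\Gamma\le c\,z_\omega$ everywhere.*

*(c) $\mathbb E_{d_h^\mu}\big[\Gamma^2/(\mathrm{Var}_hg+1/K+\Gamma)\big]\le c\,d\gamma^2/n_0$.*

### 4.2 Multi-Round Pessimistic Value Iteration

Using separate trajectories at every step would cost a factor $H$ in sample size. We pay this only for the change in the value estimate between consecutive rounds.

> **Algorithm 2.** Split the trajectories into disjoint sets: $\mathcal D^0$ with $n$ trajectories, $\mathcal D^k$ with $L$ batches of size $n$, and $\mathcal D^{k,h}$ with $L$ batches of size $n'$, for $1\le k\le L$ and $h<H$. This uses at most $3L^2n\le K$ trajectories.
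>
> Let $\mathcal X_h$ be the set of pairs $(s,a)$ whose feature lies in the span of the step-$h$ features of $\mathcal D^0$. On $\mathcal X_h$, compute $r_h$ exactly by linear interpolation.
>
> Set $q_h^0=f_h^0=0$ and $f_{H+1}^k=0$. For $k=1,\dots,L$ and $h=H,\dots,1$:
> 1. Reference: $(\ell_h^k,\Gamma_h^k)\leftarrow\mathrm{LCB}\big(h,\ f_{h+1}^{k-1}/B_{h+1},\ \mathcal D^k\big)$.
> 2. Advantage: $(\tilde\ell_h^k,\tilde\Gamma_h^k)\leftarrow\mathrm{LCB}\big(h,\ (f_{h+1}^k-f_{h+1}^{k-1})/B_{h+1},\ \mathcal D^{k,h}\big)$.
> 3. $q_h^k\leftarrow\max\big\{q_h^{k-1},\ \mathbf 1_{\mathcal X_h}\cdot\big(u(r_h)+e^{\beta r_h}B_{h+1}\min\{1,\ell_h^k+\tilde\ell_h^k\}\big)\big\}$ and $f_h^k\leftarrow\max_aq_h^k(\cdot,a)$.
>
> At $h=H$, skip steps 1 and 2 and set their outputs to zero. Output the policy $\hat\pi$ that is greedy for $q^L$.

By (1), $0\le f_h^{k-1}\le f_h^k\le B_h$, so every target takes values in $[0,1]$. Every target is independent of the batches used in its own call. The number of real arithmetic operations is polynomial in $K,d,H,|\mathcal A|$.

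## 5 Main Results

**Bounds under Single-Policy Concentrability.** Our first result compares $\hat\pi$ with every policy that the data cover.

**Theorem 5.1.** *With probability at least $1-\delta$, simultaneously for all $\pi$ with $C^\pi<\infty$,*
$$U^\pi-U^{\hat\pi}\le\tilde O\left(\sqrt{\frac{m\,dHC^\pi\,\mathrm{Var}_\pi[u(R)]}K}+\frac{m\,dH^2C^\pi B}K\right).$$
*Consequently, for $0<\varepsilon\le1/|\beta|$, we have $\mathrm{SubOpt}(\hat\pi)\le\varepsilon$ on this event once*
$$K\ge\tilde\Omega\left(m\,dHC^*\Big(\frac{S_\beta^2}{\varepsilon^2}+\frac{HF_\beta}\varepsilon\Big)\right).$$

**Theorem 5.2.** *Let $\beta\in\mathbb R$, $H\ge3$, $d\ge14$, $C\ge4$ and $K\ge dHCe^{|\beta|(H-1)}$. For every algorithm there are a linear MDP with three actions and a behavior policy with $C^*\le C$ such that*
$$\mathbb E[\mathrm{SubOpt}(\hat\pi)]\ge c\,S_\beta\sqrt{dHC/K}.$$

The first term of the sample size in Theorem 5.1 dominates when $\varepsilon\lesssim e^{-|\beta|}\min\{1,1/(|\beta|H)\}$. In this range the sample complexity is $dHC^*S_\beta^2/\varepsilon^2$, up to factors logarithmic in $|\mathcal A|,d,H,K,1/\delta$. At $\beta=0$ it is $dH^3C^*/\varepsilon^2$ for $\varepsilon\lesssim1$.

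**Bounds under Uniform Feature Coverage.** For a variance floor $\varsigma\in(0,1]$ and $h<H$, define
$$\sigma_h^2=\max\{\varsigma^2B_{h+1}^2,\ \mathrm{Var}_hU_{h+1}^*\},\qquad \Sigma_h^*=K\,\mathbb E_{d_h^\mu}[\phi\phi^\top/\sigma_h^2].$$
The floor is not an input to the algorithm.

**Theorem 5.3.** *If $\kappa>0$ and $K\ge\tilde\Omega\big(\frac m\kappa(H^3\varsigma^{-2}+\varsigma^{-4})\big)$, then with probability at least $1-\delta$,*
$$U^*-U^{\hat\pi}\le\tilde O(\sqrt m)\sum_{h<H}\mathbb E_{\pi^*}\big[\rho_h\|\phi(s_h,a_h)\|_{(\Sigma_h^*)^{-1}}\big]+\frac{2B}K .$$

Under this kind of coverage, the two signs of $\beta$ behave differently.

**Theorem 5.4.** *(a) Let $\beta>0$, $\kappa>0$ and $K\ge\tilde\Omega(mH^3e^{\beta H}/\kappa^2)$. With probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\hat\pi)\le\tilde O\Big(\frac{\sqrt m\,H}{\kappa\sqrt K}\Big)\,e^{-\beta H/2}F_\beta .$$
*(b) Let $\beta<0$. For every $K$ and every algorithm there is an instance with $d=9$, $|\mathcal A|=42$ and $\kappa\ge1/20$ such that*
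$$\mathbb E[\mathrm{SubOpt}(\hat\pi)]\ge\frac1{4|\beta|}\log\Big(1+\frac{e^{|\beta|(H-1)}-1}{8\sqrt K}\Big).$$

Up to polynomial factors, $e^{\beta H}$ trajectories therefore suffice for a risk-seeking agent. A risk-averse agent can need $e^{2|\beta|(H-1)}$.

**Comparison with Existing Results.** Theorem 5.3 of Zhang et al. (2024) bounds the suboptimality by $\tilde O(\sqrt d)|\beta|^{-1}\sum_h\mathbb E_{\pi^*}\|\phi\|_{\tilde\Sigma_h^{-1}}$, where $\tilde\Sigma_h$ is their variance-weighted Gram matrix. Appendix D shows that our Theorem 5.3 implies
$$\mathrm{SubOpt}(\hat\pi)\le\frac{\tilde O(\sqrt m)}{|\beta|}\sum_{h<H}\mathbb E_{\pi^*}\big[w_h\|\phi\|_{\tilde\Sigma_h^{-1}}\big]+\frac{2F_\beta}K,\qquad 0<w_h\le1.\tag{3}$$
The last term is dominated by their bound, and their condition $\xi(\underline\sigma^2)=O(d)$ is not needed. This is consistent with the $\sqrt d$ lower bound of Xiong et al. (2023), which uses exponentially many actions.

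Two qualifications apply. They require $K\ge\tilde\Omega((d^2H^2/\kappa+\kappa^{-2})\varsigma^{-4})$. Our requirement is no larger when $mH\varsigma^2\le d^2$, but it can be larger for longer horizons. Also, their first theorem can be informative when both $\kappa=0$ and $C^*=\infty$, and we do not improve it in that case.

## 6 Theoretical Analysis

We outline the arguments here. Complete proofs are in the appendix.

### 6.1 Proof Sketch of Theorem 5.1

Lemma 4.1(a) gives pessimism at each fixed state. In a linear MDP, a single measure of mass at most $\sqrt d$ dominates the state distribution of every policy at a given step. States where pessimism fails are therefore rare even under $\hat\pi$, and no covering of value functions is needed. Lemma 4.1(c) bounds the error of a round by the total variance of its targets. Lemma 3.2 bounds that variance by the errors of the current and previous rounds. The resulting recursion contracts by a factor of two per round.

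### 6.2 Proof Sketch of Theorem 5.2

With probability $e^{-|\beta|(H-1)}$ the agent enters a region that carries a constant share of $\mathbb E[e^{\beta R}]$. Inside it, the agent faces order $dH$ independent binary decisions.

### 6.3 Proof Sketch of Theorems 5.3 and 5.4

Under uniform coverage the advantage targets have uniformly small variance, so a multiple of the clipped variance of $U_{h+1}^*$ is admissible. For $\beta>0$, a large variance under $\mu$ forces a large optimal value, which reduces the relative error in (2). For $\beta<0$ there is no such link, and a tiny failure probability may have to be extrapolated from noisy actions.

## 7 Conclusion

We determined the leading-order sample complexity of entropic offline RL in linear MDPs under concentrability, up to logarithmic factors that include $\log|\mathcal A|$. Under feature coverage, we reduced the dimension factor and found that the exponential rate depends on the sign of $\beta$. It remains open whether an efficient algorithm can remove the factor $m$, or the additional factor $H$ in the lower-order term, from Theorem 5.1.

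# Appendix

## A Proofs of Lemmas 3.1 and 3.2

Let $\mathbb E_h$ denote expectation under $\pi$ given $(s_1,a_1,\dots,s_h)$. Put $X_h=\rho_{h-1}(U_h^\pi-f_h)(s_h)$, so that $|X_h|\le B$ and $X_{H+1}=0$. From (1) and $f_h(s)\ge q_h(s,a)$,
$$X_h\le\mathbb E_h[X_{h+1}+\rho_{h-1}\iota_h],\tag{4}$$
with equality for $\hat\pi$. Taking expectations and summing proves Lemma 3.1.

The martingale $\mathbb E_{h+1}[u(R)]$ equals $u(r_1+\dots+r_h)+\rho_hU_{h+1}^\pi(s_{h+1})$. Given the history and $a_h$, its variance is $\rho_h^2\mathrm{Var}_hU_{h+1}^\pi$. Dropping the conditioning on $a_h$ cannot decrease the expected variance. Orthogonality of martingale increments gives the first claim of Lemma 3.2.

For the second claim, let $Y_h=X_h+B\in[0,2B]$. Dropping the conditioning on $a_h$ in the same way gives
$$T_\pi\big((U_h^\pi-f_h)_h\big)\le\sum_h\mathbb E\big[Y_{h+1}^2-(\mathbb E_hY_{h+1})^2\big]=B^2-Y_1^2+\sum_h\mathbb E\big[Y_h^2-(\mathbb E_hY_{h+1})^2\big].$$
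By hypothesis $Y_1\ge B$. Factoring the difference of squares and using (4) bounds the $h$-th summand by $4B\,\mathbb E[\rho_{h-1}\iota_h^+]$. ∎

## B Proof of Lemma 4.1

Write $\sigma^2=\mathrm{Var}_hg$. For $p=1,2$ we have $\mathbb P_hg^p=\phi^\top w_p$ with $\|w_p\|\le\sqrt d$. Also $\mathrm{Var}_hg^p\le4\sigma^2$, because $t\mapsto t^2$ is 2-Lipschitz on $[0,1]$.

**The weights.** The update in step 2 of Algorithm 1 is coordinatewise monotone in $v$, and its first application does not increase $v$. The iterates are therefore nonincreasing, and one further update would not increase the final $v$. Thus, for each $i$,
$$v_i=1\qquad\text{or}\qquad v_i\ge\bar\sigma_{j-1}^2(x_i)+\gamma\|\phi_i\|_{\Sigma_j^{-1}}.\tag{5}$$

**One stage.** Condition on the earlier batches and on the points $x_i$ of batch $j$. This fixes $v$ and $\Sigma_j$. Suppose that $\bar\sigma_{j-1}^2(x_i)\ge\sigma^2(x_i)$ for all $i$. The noises $\epsilon_i=g(s_i')^p-\phi_i^\top w_p$ are independent and centered, with $|\epsilon_i|\le1$. Put $\xi=\sum_i\phi_i\epsilon_i/v_i$. Before clipping, the estimation error is $\phi^\top\Sigma_j^{-1}(\xi-w_p/d)$, and $\|w_p/d\|_{\Sigma_j^{-1}}\le1$.

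Fix $y$ with $\|y\|_{\Sigma_j^{-1}}=1$ and let $\alpha_i=y^\top\Sigma_j^{-1}\phi_i/v_i$. Then $\sum_i\alpha_i^2v_i\le1$. We claim that
$$\mathbb E\,e^{\pm\gamma\alpha_i\epsilon_i}\le e^{4\gamma^2\alpha_i^2v_i}.$$
If $v_i=1$, this follows from Hoeffding's lemma. Otherwise (5) gives $|\gamma\alpha_i|\le1$ and $\sigma^2(x_i)\le v_i$, and we use $e^t\le1+t+t^2$ for $|t|\le1$. Markov's inequality now yields
$$\Pr\big(|y^\top\Sigma_j^{-1}\xi|>5\gamma\big)\le2e^{-\gamma^2}.$$

Say that stage $j$ is *accurate* at $x$ if $|g_{j,p}-\mathbb P_hg^p|(x)\le b_j(x)$ for $p=1,2$. Accuracy at a fixed $x$ fails with probability at most $4e^{-\gamma^2}$. Alternatively, apply the tail bound to a $1/2$-net of the $\Sigma_j^{-1}$-unit sphere with at most $5^d$ points. This gives $\|\xi\|_{\Sigma_j^{-1}}\le10\gamma$, and hence accuracy everywhere. So accuracy at all actions of a fixed state fails with probability at most $4Ne^{-\gamma^2}$, where $N=\min\{|\mathcal A|,5^d\}\le e^{2m}$.

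**Part (a).** Accuracy at $x$ implies $|g_{j,2}-g_{j,1}^2-\sigma^2|\le3b_j$ at $x$, and therefore
$$\sigma^2(x)\le\bar\sigma_j^2(x)\le\sigma^2(x)+1/K+6b_j(x).\tag{6}$$
Let $\mathcal G$ be the event that each stage $j<L$ is accurate at all points of batch $j+1$. These points are independent of the first $j$ batches. The variance hypothesis of the one-stage argument holds at stage 1, and (6) passes it to the next stage. Considering the first stage that fails gives $\Pr(\mathcal G^c)\le4Ke^{-\gamma^2}$.

One more application at stage $L$ gives accuracy at all $(s,a)$, except with total probability $4(K+N)e^{-\gamma^2}\le\eta/2$. Accuracy implies $\ell\le\mathbb P_hg\le\ell+\Gamma$.

**Part (b).** Write $M=M_\omega$ and $z=z_\omega$. The matrix $M^{-1/2}\phi_i\phi_i^\top M^{-1/2}/\omega(x_i)$ has norm $z(x_i)^2/(\gamma^2\omega(x_i))\le\gamma^{-2}$. Split the deterministic matrix $M^{-1}/d$ into equal pieces of norm at most $\gamma^{-2}$. By Lemma F.1, except with probability $Lde^{-\gamma^2/8}\le\eta/2$, every batch satisfies
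$$I/d+\sum_i\phi_i\phi_i^\top/\omega(x_i)\succeq M/2.$$
Work on this event and on $\mathcal G$. For weights $v$, put $\tau(v)=\max\{1,\max_iv_i/\omega(x_i)\}\le K$. Then $\Sigma(v)\succeq M/(2\tau(v))$, so
$$\gamma\|\phi\|_{\Sigma(v)^{-1}}\le\sqrt{2\tau(v)}\,z\quad\text{everywhere}.\tag{7}$$

Let $a_j=\max\{1,\max_i\bar\sigma_{j-1}^2(x_i)/\omega(x_i)\}$, with the maximum over batch $j$. Since $z\le\omega$, one update at stage $j$ takes $\tau$ to at most $a_j+\sqrt{2\tau}\le a_j+1+\tau/2$. After $L$ updates its value $t_j$ satisfies $t_j\le2a_j+3\le5a_j$.

By (6), (7) and admissibility, $a_{j+1}\le66\sqrt{2t_j}$. Hence
$$t_{j+1}\le470\sqrt{t_j}\le(470^2+t_j)/2.$$
Since $t_1\le K$, we get $t_L\le470^2+2$. Now (7) gives $\Gamma\le2b_L\le cz$.

**Part (c).** Put $a=\sigma^2+1/K\le2$. For a positive definite $M$, let $z=\gamma\|\phi\|_{M^{-1}}$ and $\omega=a+z+z^2$. The map $M\mapsto M_\omega$ is continuous and sends the compact convex set $\{M:I/d\preceq M\preceq(n_0K+1/d)I\}$ into itself. Brouwer's theorem gives a fixed point. The corresponding $\omega$ is admissible, and
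$$\mathbb E_{d_h^\mu}[z^2/\omega]=\frac{\gamma^2}{n_0}\mathrm{tr}\big(M^{-1}(M-I/d)\big)\le\frac{d\gamma^2}{n_0}.$$
Let $\bar z=\min\{1,z\}$. If $z\le1$ then $\omega\le2(a+z)$, and if $z>1$ then $\omega\le4z^2$. In both cases $\bar z^2/(a+\bar z)\le4z^2/\omega$.

By (b), $\Gamma\le c\bar z$ with $c\ge1$. Since $t\mapsto t^2/(a+t)$ is increasing, $\Gamma^2/(a+\Gamma)\le4c^2z^2/\omega$. Taking expectations finishes the proof. ∎

## C Proof of Theorem 5.1

Each target is independent of the batches in its call, so we may apply Lemma 4.1 conditionally on the target. Let $\iota_h^k$ be the evaluation error of $q^k$.

**Exceptional states.** Let $\mathcal E_h$ be the set of states at which the conclusion of Lemma 4.1(a) fails for some call at step $h$. For each fixed $s$, we have $\Pr(s\in\mathcal E_h)\le2L\eta$.

Let $\nu_1$ be the point mass at $s_1$, and let $\nu_{h+1}(ds)=\|\psi_h(s)\|\,ds$. These measures are deterministic and have mass at most $\sqrt d$. Since $\mathbb P_h(s'|s,a)\le\|\psi_h(s')\|$, the law of $s_h$ under any policy is at most $\nu_h$. By Fubini's theorem and Markov's inequality, except with probability $2HLK\sqrt d\,\eta\le\delta/4$,
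$$\sum_h\Pr\nolimits_\pi(s_h\in\mathcal E_h)\le\sum_h\nu_h(\mathcal E_h)\le1/K\quad\text{for all }\pi.\tag{8}$$

**Pessimism.** Let $s\notin\mathcal E_h$. Adding the two confidence bounds gives
$$\ell_h^k+\tilde\ell_h^k\le\mathbb P_hf_{h+1}^k/B_{h+1}\le\ell_h^k+\tilde\ell_h^k+\Gamma_h^k+\tilde\Gamma_h^k\qquad(h<H).$$
Using $f^{k-1}\le f^k$ and induction on $k$, we obtain for all $h\le H$ and all $a$
$$\iota_h^k\ge0,\qquad\text{and}\qquad\iota_h^k\le e^{\beta r_h}B_{h+1}(\Gamma_h^k+\tilde\Gamma_h^k)\ \text{ if }(s,a)\in\mathcal X_h.\tag{9}$$
We always have $|\rho_{h-1}\iota_h^k|\le B$. Lemma 3.1 for $\hat\pi$, with (8) and (9), therefore gives $f_1^L(s_1)\le U^{\hat\pi}+B/K$. Define $A_k=\sum_h\mathbb E_\pi[\rho_{h-1}(\iota_h^k)^+]$. Lemma 3.1 for $\pi$ then gives
$$U^\pi-U^{\hat\pi}\le A_L+B/K.\tag{10}$$

**Unknown rewards.** Reveal the step-$h$ features of $\mathcal D^0$ one at a time. Let $I_i$ indicate that the $i$-th feature enlarges the span, and let $p_i$ be its conditional mean given the earlier features. Then $\sum_iI_i\le d$ and $p_i\ge d_h^\mu(\mathcal X_h^c)$. The conditional mean of $e^{p_i/2-I_i}$ is at most 1. Hence, with probability at least $1-\eta$,
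$$d_h^\mu(\mathcal X_h^c)\le2\big(d+\log(1/\eta)\big)/n\le4d\gamma^2/n.\tag{11}$$

With probability at least $1-\delta$, we have (8), (11) for all $h$, and Lemma 4.1(c) for all calls. This event does not depend on $\pi$. Fix $\pi$ and let $x=c\,C^\pi Hd\gamma^2/n$, where $c\ge4$ is at least the constant of Lemma 4.1(c). Note that $x\ge H/K$.

**Summing the widths.** Let $W_k=\sum_{h<H}\mathbb E_\pi[\rho_hB_{h+1}\Gamma_h^k]$, and define $\tilde W_k$ in the same way from $\tilde\Gamma_h^k$. Write $D_h=\mathrm{Var}_h(f_{h+1}^{k-1}/B_{h+1})+1/K+\Gamma_h^k$. By Cauchy–Schwarz, $d_h^\pi\le C^\pi d_h^\mu$ and (1),
$$W_k^2\le\Big(\sum_{h<H}\mathbb E_\pi\frac{(\Gamma_h^k)^2}{D_h}\Big)\Big(\sum_{h<H}\mathbb E_\pi[\rho_h^2B_{h+1}^2D_h]\Big)\le x\big(T_\pi(f^{k-1})+B^2x+BW_k\big).$$
Solve this inequality, and repeat the argument with $n'=n/H$, to obtain
$$W_k\le\sqrt{x\,T_\pi(f^{k-1})}+2Bx,\qquad \tilde W_k\le\sqrt{Hx\,T_\pi(f^k-f^{k-1})}+2BHx.$$
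By (8), (9) and (11), we also have $A_k\le W_k+\tilde W_k+2Bx$.

**The recursion.** If $f_1^L(s_1)>U^\pi$, then $U^\pi-U^{\hat\pi}\le B/K$ and we are done. Otherwise Lemma 3.2 applies to every $f^k$, by monotonicity in $k$. With $\mathsf v=\mathrm{Var}_\pi[u(R)]$, the triangle inequality gives
$$\sqrt{T_\pi(f^{k-1})}\le\sqrt{\mathsf v}+2\sqrt{BA_{k-1}},\qquad\sqrt{T_\pi(f^k-f^{k-1})}\le2\sqrt{BA_k}+2\sqrt{BA_{k-1}}.$$
Therefore
$$A_k\le\sqrt{x\mathsf v}+4\sqrt{BHxA_{k-1}}+2\sqrt{BHxA_k}+6BHx\le\sqrt{x\mathsf v}+\tfrac14A_{k-1}+\tfrac12A_k+24BHx.$$
This rearranges to $A_k\le\frac12A_{k-1}+2\sqrt{x\mathsf v}+48BHx$. Since $A_0=U^\pi\le B$,
$$A_L\le4\sqrt{x\mathsf v}+96BHx+B/K.$$
Together with (10), this proves the first claim.

**The risk factor.** Under $\pi^*$, condition on $a_1$. Then $e^{\beta R}$ lies in an interval $[t,t']$ with $t'/t=e^{|\beta|(H-1)}$. Its conditional mean is $Z^*$, because every first action used by $\pi^*$ attains the optimal value. Its conditional variance is thus at most
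$$(t'-Z^*)(Z^*-t)\le(Z^*)^2\frac{(t'-t)^2}{4tt'}=(Z^*\beta S_\beta)^2.$$
Hence $\mathrm{Var}_{\pi^*}[u(R)]\le(Z^*S_\beta)^2$. At $\beta=0$ the same conditioning gives $(H-1)^2/4=S_0^2$. For either sign of $\beta$ we also have $B/Z^*\le F_\beta$. The stated sample size therefore ensures $G/Z^*\le\varepsilon/2$, and (2) finishes the proof. ∎

## D Proofs of Theorems 5.3 and 5.4(a)

Both follow from a statement in which the floor may depend on the step. Let $\zeta=\gamma/\sqrt{n\kappa}\ge K^{-1/2}$.

**Lemma D.1.** *For $h<H$, let $\varsigma_h\in(0,1]$ and define*
$$\hat\sigma_h^2=\max\{\varsigma_h^2,\ \mathrm{Var}_hU_{h+1}^*/B_{h+1}^2\},\qquad M_h=n\,\mathbb E_{d_h^\mu}[\phi\phi^\top/\hat\sigma_h^2].$$
*There is an absolute constant $c_0>0$ with the following property. If $H^{3/2}\zeta\le c_0\varsigma_h$ and $3\gamma\|\phi\|_{M_h^{-1}}\le\varsigma_h^2$ everywhere for all $h<H$, then with probability at least $1-\delta$,*
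$$G\le c\gamma\sum_{h<H}\mathbb E_{\pi^*}\big[\rho_hB_{h+1}\|\phi\|_{M_h^{-1}}\big]+2B/K.$$

*Proof.* Take $c_0\le1/2$. Then $n\kappa\ge\gamma^2$, so by Lemma F.1 each $\mathcal X_h$ equals $\mathcal S\times\mathcal A$ except with probability $\eta$. We work on these events and on (8). We use Lemma 4.1(b) at most $3LH$ times, so the total failure probability is at most $\delta$.

**Constant weights.** Let $\Lambda_h=\mathbb E_{d_h^\mu}[\phi\phi^\top]$. Consider a call with batch size $n_0$ and target $g$. Put $\zeta_0=\gamma/\sqrt{n_0\kappa}\le1/2$, $\bar s^2=\sup\mathrm{Var}_hg$ and $t=4(\bar s+\zeta_0)$. The constant function $\omega=t^2$ has $z_\omega\le t\zeta_0$. It is admissible because $\bar s^2+\zeta_0^2+t\zeta_0+t^2\zeta_0^2\le t^2$. The width of the call is therefore at most
$$c(\bar s+\zeta_0)\gamma\|\phi\|_{(n_0\Lambda_h)^{-1}}\le c(\bar s+\zeta_0)\zeta_0.\tag{12}$$

**Uniform convergence.** Define
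$$e_k=\max_{h<H}\sup\frac{\sqrt{\mathrm{Var}_h(U_{h+1}^*-f_{h+1}^k)}}{B_{h+1}},\qquad\bar\Gamma_k=\max_h\sup(\Gamma_h^k+\tilde\Gamma_h^k).$$
For $k\ge1$, let $\Delta_h=\sup_{s\notin\mathcal E_h}|U_h^*-f_h^k|(s)/B_h$. Then $\Delta_H=0$. The Bellman optimality equation, (1) and (9) give
$$\Delta_h\le\bar\Gamma_k+\Delta_{h+1}+\nu_{h+1}(\mathcal E_{h+1}).$$
Thus $\Delta_h\le H\bar\Gamma_k+1/K$. Bounding the variance by the second moment and using (8), we get $e_k\le H\bar\Gamma_k+2/\sqrt K$.

By (12), $\bar\Gamma_k\le c\zeta+c(e_k+e_{k-1}+\sqrt H\zeta)\sqrt H\zeta$. For $c_0$ small enough, the last two inequalities imply $e_k\le e_{k-1}/2+cH\zeta$. Since $e_0\le1$, both $e_{L-1}$ and $e_L$ are at most $cH\zeta$.

**The last round.** By (12) and $M_h\preceq n\Lambda_h/\varsigma_h^2$,
$$\tilde\Gamma_h^L\le cH^{3/2}\zeta\,\gamma\|\phi\|_{(n\Lambda_h)^{-1}}\le c\gamma\|\phi\|_{M_h^{-1}}.$$
For $c_0$ small enough, the reference target has variance at most $2\hat\sigma_h^2+2e_{L-1}^2\le3\hat\sigma_h^2$. Take $\omega=6\hat\sigma_h^2$. Then $z_\omega\le\sqrt6\gamma\|\phi\|_{M_h^{-1}}\le\varsigma_h^2$ and $1/K\le\varsigma_h^2$, so $\omega$ is admissible. Admissibility depends only on the target, so Lemma 4.1(b) applies and gives $\Gamma_h^L\le c\gamma\|\phi\|_{M_h^{-1}}$. The claim now follows from (8), (9) and (10). ∎

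**Proof of Theorem 5.3.** Take $\varsigma_h=\varsigma$. Since $M_h\succeq n\kappa I$, the hypotheses of Lemma D.1 hold when $H^{3/2}\zeta\le c_0\varsigma$ and $3\zeta\le\varsigma^2$. The assumed sample size ensures both. Finally, $B_{h+1}\|\phi\|_{M_h^{-1}}=\sqrt{K/n}\,\|\phi\|_{(\Sigma_h^*)^{-1}}$ and $\gamma\sqrt{K/n}=\tilde O(\sqrt m)$. ∎

**Derivation of (3).** Let $c_h=e^{\beta h}$ for $\beta>0$ and $c_h=e^{|\beta|H}$ for $\beta<0$. In both cases $c_hB_{h+1}\le F_\beta$. With the floor $\underline\sigma=\varsigma|\beta|F_\beta$, the matrix of Zhang et al. is
$$\tilde\Sigma_h=\lambda I+\sum_{\tau=1}^K\frac{\phi\phi^\top}{\max\{\underline\sigma^2,(\beta c_h)^2\mathrm{Var}_hU_{h+1}^*\}}(s_h^\tau,a_h^\tau),\qquad\lambda\le(\beta F_\beta)^{-2}.$$
Each denominator is at least $(\beta c_h)^2\sigma_h^2$. After whitening by $\Sigma_h^*$, the terms $\phi\phi^\top/\sigma_h^2$ have norm at most $1/(K\kappa\varsigma^2)$. By Lemma F.1, their sum is at most $2\Sigma_h^*$ except with probability $\eta$. Also $\Sigma_h^*\succeq I/B_{h+1}^2$. Hence $\tilde\Sigma_h\preceq3\Sigma_h^*/(\beta c_h)^2$.

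The first two cases of (2) now give (3), with $w_h=\rho_he^{-\beta h}$ for $\beta>0$ and $w_h=\rho_he^{\beta H}/Z^*$ for $\beta<0$. Finally, $1=\phi^\top\int\psi_h$ forces $\|\phi\|\ge d^{-1/2}$. Their bound is therefore at least $H\varsigma F_\beta/\sqrt{K+1}\ge F_\beta/K$.

**Proof of Theorem 5.4(a).** Here $B=F_\beta$. Take $\varsigma_h^2=\min\{1,\ e^{-\beta H}+U^*/B_{h+1}\}$. Consider the policy that follows $\mu$ for $h$ steps and then acts optimally. Since $\rho_h\ge1$, it shows that $\mathbb E_\mu[U_{h+1}^*(s_{h+1})]\le U^*$. Using $\mathrm{Var}_hU_{h+1}^*\le B_{h+1}\mathbb P_hU_{h+1}^*$, we get $\mathbb E_{d_h^\mu}[\hat\sigma_h^2]\le2\varsigma_h^2$.

For a unit vector $y$, Cauchy–Schwarz under $d_h^\mu$ gives
$$\kappa^2\le\mathbb E\big[(y^\top\phi)^2/\hat\sigma_h^2\big]\,\mathbb E\big[(y^\top\phi)^2\hat\sigma_h^2\big]\le2\varsigma_h^2\,y^\top M_hy/n.$$
Thus $\|\phi\|_{M_h^{-1}}\le\sqrt2\,\varsigma_h/(\kappa\sqrt n)$. Since $\varsigma_h^2\ge e^{-\beta H}$, Lemma D.1 applies once $n\ge c\gamma^2H^3e^{\beta H}/\kappa^2$.

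We have $\mathbb E_{\pi^*}[\rho_h]\le Z^*$, $\rho_hB_{h+1}\le B$, $Z^*\ge1$ and $U^*/Z^*=(1-1/Z^*)/\beta\le Be^{-\beta H}$. Hence
$$\mathbb E_{\pi^*}[\rho_h]B_{h+1}\varsigma_h\le Be^{-\beta H/2}+\sqrt{Z^*BU^*}\le2Z^*Be^{-\beta H/2}.$$
It follows that $G/Z^*\le c\gamma HBe^{-\beta H/2}/(\kappa\sqrt n)$, where the term $2B/K$ is absorbed because $K\ge e^{\beta H}$. The sample size also ensures $\beta G/Z^*\le1/2$, so (2) finishes the proof. ∎

## E Proofs of Theorems 5.2 and 5.4(b)

Write $b=|\beta|$. We use the inequality $\mathrm{KL}(\mathrm{Ber}(y)\|\mathrm{Ber}(y'))\le(y-y')^2/(y'(1-y'))$. We also use the following two-point bound. Suppose two instances have different optimal actions at some step and state, and their datasets have KL divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The probability that $\hat\pi$ misses the optimal action there, averaged over the two instances, is then at least $1/4$.

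### E.1 Proof of Theorem 5.2

**Instances.** Let $d_0=d-3$, $H_0=\lfloor(H-1)/2\rfloor$, $p=e^{-b(H-1)}$ and $\Delta=\sqrt{d_0CH_0/(32Kp)}\le1/2$. The states are $s_1$, an absorbing state $\perp$, and the *active* states $1,\dots,d_0$. The actions are $-1,0,1$.

From $s_1$, every action leads to a uniformly random active state with probability $p$, and to $\perp$ otherwise. At steps $h=2,\dots,H_0+1$, action $a$ in active state $i$ leads to $\perp$ with probability
$$(1+\Delta a\vartheta_{h,i})/(4H_0),\qquad\vartheta_{h,i}\in\{\pm1\}.$$
At other steps this probability is zero. An agent that does not exit moves to a uniformly random active state. If $\beta\ge0$, active states pay 1. If $\beta<0$, the state $\perp$ pays 1. All other rewards are 0. In every state, $\mu$ plays each of $\pm1$ with probability $2/C$ and plays $0$ otherwise.

**Linearity.** In an orthonormal basis $e_0,e_\perp,e_+,e_1,\dots,e_{d_0}$, take $\phi(s_1,a)=e_0$, $\phi(\perp,a)=e_\perp$ and $\phi(i,a)=(e_++ae_i)/\sqrt2$. Let $\xi_h=\sqrt2(e_++\Delta\sum_i\vartheta_{h,i}e_i)/(4H_0)$ for $2\le h\le H_0+1$, and $\xi_h=0$ otherwise. Then
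$$\psi_h(\perp)=(1-p)e_0+e_\perp+\xi_h,\qquad\psi_h(i)=(pe_0+\sqrt2e_+-\xi_h)/d_0,\qquad \psi_h(s_1)=0.$$
Their norms sum to at most $2\sqrt{3+d_0/32}\le\sqrt d$. The reward vector is $\sqrt2e_+$ or $e_\perp$.

**Suboptimality.** Let $N$ be the number of steps spent in active states. Put $\chi(t)=(e^{bt}-1)/b$ and $J=\mathbb E_\pi[\chi(N)]$. The value of $\pi$ is $b^{-1}\log(1+bJ)$ for $\beta\ge0$, and $H-1-b^{-1}\log(1+bJ)$ for $\beta<0$. Since $1+bJ\le2$, we have $\mathrm{SubOpt}(\pi)\ge|J-J^*|/2$.

The quantity $J$ depends on $\pi$ only through the mean exit probabilities $y_h\le3/(8H_0)$. Any exit gives $N\le(H-1)/2$, and hence $\chi(N)\le\chi(H-1)/2$ by convexity. Therefore
$$-\frac{\partial J}{\partial y_h}\ge p\prod_{t\ne h}(1-y_t)\,\frac{\chi(H-1)}2\ge\frac{p\chi(H-1)}4.$$
So the optimal action $a_{h,i}^*$ is $-\vartheta_{h,i}$ for $\beta\ge0$ and $\vartheta_{h,i}$ for $\beta<0$. All differences $y_h-y_h^*$ have the same sign, which gives
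$$\mathrm{SubOpt}(\pi)\ge\frac{p\chi(H-1)\Delta}{32H_0d_0}\sum_{h,i}\big(1-\pi_h(a_{h,i}^*|i)\big).\tag{13}$$

**Coverage.** Let $\pi^*$ play action 1 wherever the action has no effect. At each step $h\ge2$, the probability of being active is at most $p$ under $\pi^*$ and at least $3p/4$ under $\mu$. Under both policies the active state is uniform.

After $t$ steps with mean exit probability $y$, the probability of $\perp$ is $1-p(1-y)^t$. This is nonnegative, nondecreasing and concave in $y$. The value of $y$ under $\pi^*$ is at most $3/2$ times its value under $\mu$. All state probability ratios are thus at most 2, and $C^*\le C$.

**Information.** Flip one sign $\vartheta_{h,i}$. The expected number of affected transitions in the data is at most $4Kp/(d_0C)$, and each contributes at most $4\Delta^2/H_0$ to the KL divergence. The total is at most $1/2$. Average (13) over uniform $\vartheta$ and apply the two-point bound to each coordinate. The average expected suboptimality is at least $p\chi(H-1)\Delta/128$. Since $\sqrt p\,\chi(H-1)=2S_\beta$, this is at least $cS_\beta\sqrt{dHC/K}$. ∎

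### E.2 Proof of Theorem 5.4(b)

**Instances.** The states are $s_1$, good and bad. The actions are the pairs $(t,y)$ with $t\in\{0,\frac12,1\}$ and $y\in\{\pm e_1,\dots,\pm e_7\}\subset\mathbb R^7$. Let $\Phi(t,y)=(0.8t,\,0.8(1-t),\,0.6y)$. Action $(t,y)$ has feature $\Phi(t,y)$ at $s_1$, $\Phi(0,y)$ at good, and $\Phi(1,y)$ at bad.

Let $\Delta=1/(8\sqrt K)$ and $\vartheta\in\{\pm1\}$. At step 1, the feature $\Phi(t,y)$ pays 0 and leads to bad with probability $t/2+\Delta(1+\vartheta y_1)$. At later steps it pays $1-t$ and leads to bad with probability $t$. The remaining probability goes to good. These functions are linear in $\Phi$, with $\|\theta_h\|\le1.25$ and $\|\psi_h(\text{good})\|+\|\psi_h(\text{bad})\|\le2.5\le\sqrt9$.

**Coverage.** The behavior policy draws $t$ uniformly from $\{\frac12,1\}$ and draws $y$ uniformly and independently. The second-moment matrix of the features is block diagonal. Its $y$-block is $(0.36/7)I$. The other block has smallest eigenvalue at least $0.64/12$ at step 1 and at least $0.64/4$ afterwards. Hence $\kappa\ge1/20$.

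**Conclusion.** At step 1, the action $a^*=(0,-\vartheta e_1)$ never leads to bad. Every other action does so with probability at least $\Delta$. By concavity of the logarithm,
$$\mathrm{SubOpt}(\pi)=\frac1b\log\Big(1+\Pr\nolimits_\pi(\text{bad})(e^{b(H-1)}-1)\Big)\ge\frac{1-\pi_1(a^*|s_1)}b\log\Big(1+\Delta(e^{b(H-1)}-1)\Big).$$
Under $\mu$, all step-1 transition probabilities lie in $[\frac14,\frac34]$. They differ between the two instances only when $y=\pm e_1$, and then by $2\Delta$. The KL divergence is therefore at most $4K\Delta^2\le1/2$, and the two-point bound finishes the proof. ∎

## F Additional Technical Lemma

**Lemma F.1** (Matrix Chernoff bound; Tropp, 2012, Theorem 1.1). *Let $X_i$ be finitely many independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le r$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\sum_i\mathbb EX_i$. Then*
$$\Pr\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le\frac{\mu_-}2\Big)\le d\,e^{-\mu_-/(8r)},\qquad\Pr\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge2\mu_+\Big)\le d\,e^{-\mu_+/(3r)}.$$
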